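# DYADIC FLOWS FOR BLOCKING PAIRS WITH AT MOST FOUR ONES PER ROW

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let A and B be a blocking pair of matrices. Fulkerson's max-flow min-cut equality gives the value of a maximum fractional packing of rows of A into a vector w ≥ 0, but says nothing about the denominators of the packing.

Suppose that A and B are both (0,1)-matrices, that no row of A has more than four ones, and that w is integral. It is shown that, for every sufficiently large even k, some maximum packing consists of multiples of 1/k. For these matrices this settles two conjectures of Seymour, the dyadic conjecture and the conjecture on greatest common divisors. The dyadic conjecture was known for rows with at most three ones.

For (0,1) blocking pairs in which the rows of A have at most r ones, no odd prime p ≥ r − 1 is needed in the denominators. If in addition every row of A meets every row of B an odd number of times and r ≤ 7, a dyadic maximum packing exists.

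A final example concerns Fulkerson's question about the blocker of the perfect matchings of a graph. Every nonzero rational polyhedral cone in a nonnegative orthant has a cross-section that occurs as a face of such a blocker.

## 1. INTRODUCTION

Fulkerson [9, Theorem 3.1] proved that if B is the blocking matrix of a nonnegative matrix A, then for every w ≥ 0 the linear program

$$yA \le w,\qquad y \ge 0,\qquad \max\ 1\cdot y \tag{1.1}$$

has the value

$$\tau(w)=\min\{\,b\cdot w : b \text{ a row of } B\,\}. \tag{1.2}$$

Call an optimal y a *maximum flow*. When A and B are both (0,1)-matrices, τ(w) is an integer for integral w, but there may be no integral maximum flow. This is the case studied by Lehman [14], and the corresponding clutters are now called *ideal*. Say that a positive integer k *serves* for w if there is a maximum flow y with ky integral.

The main result of this paper (Theorem 5.1) is the following.

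> *If A and B are a blocking pair of (0,1)-matrices and no row of A has more than four ones, then for each integral w ≥ 0 every sufficiently large even integer serves.*

No restriction is placed on the rows of B, on the size of A, or on τ(w). The word "even" cannot be dropped.

Seymour conjectured, for all (0,1) blocking pairs, that some power of 2 serves (the *dyadic conjecture*), and that the greatest common divisor of the integers that serve is 1 or 2; see [17, Sec. 79.3e]. Our theorem gives both conclusions for the matrices it covers.

The dyadic conjecture is known for several clutters that come from graphs: T-cuts [15], T-joins [3], directed cuts [16], dijoins [11], and ideal clutters of odd circuits [10]. It is also known when τ(w) = 2 [1], and a local form has been proved for binary clutters under a bound on degeneracy [4].

Closest to the present work are two theorems on the inner products a·b of rows of A with rows of B. Cornuéjols, Guenin and Margot [5] obtained integral flows when a·b ≤ 2 throughout. Guenin and Tunçel [12] obtained dyadic flows when a·b ≤ 3 throughout. The latter theorem covers rows with at most three ones, and we know of no earlier result for four.

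Four is the first size at which a·b − 1 can be an odd prime. The method of [12] draws its denominators from these differences, and so it stops there. The obstacle is real: Sec. 6 exhibits a simplex, with four ones in each vertex and described entirely by (0,1) covering constraints, that forces the denominator 3. The new step (Theorem 4.1) shows that such a polytope cannot be a face for a (0,1) blocking pair with rows this short. It works by applying the max-flow min-cut equality at a point just off the face.

Both conjectures remain open in general. We do not settle rows with five ones, and we give no absolute bound on k. In particular, Seymour's question whether k = 4 always serves is not answered.

## 2. THE FLOW CONE AND ITS EXPONENT

In Secs. 2–5, A and B are a blocking pair of (0,1)-matrices with n columns, and A has at least one row and no zero row. The letters a and b denote rows of A and B, and u¹, …, uⁿ are the unit vectors of Rⁿ. From [9, Theorems 2.1 and 3.1] we use that a·b ≥ 1 and that (1.1) has the value (1.2).

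Let K ⊂ Rⁿ⁺¹ be the cone spanned by the *row generators* (a, 1) and the *unit generators* (uⁱ, 0). Thus (w, t) ∈ K exactly when (1.1) has a feasible solution of value t. By the max-flow min-cut equality, K is the set of points (w, t) at which the linear forms

$$w_1,\ \dots,\ w_n,\qquad t,\qquad \sigma_b(w,t)=b\cdot w-t \tag{2.1}$$

are all nonnegative. We call these forms the *constraints*. They take integer values at integer points.

Let F be a face of K. A constraint σ is a *facet constraint* of F if F ∩ {σ = 0} is a facet of F. The following standard facts about pointed polyhedral cones will be used.

(a) F is spanned by the generators it contains, and F = K ∩ span F. The space span F is the common zero set of the constraints that vanish on F.

(b) Each facet of F is cut out by a constraint, and each proper face of F is an intersection of facets of F. A vector of span F on which all facet constraints of F vanish is zero.

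(c) If a constraint vanishes at a relative interior point of a facet F′ of F, then it either vanishes on F or cuts out F′.

Let L(F) be the group of integer points of span F, and let L₀(F) be the subgroup generated by the generators in F. The *exponent* e(F) is the least positive integer e with eL(F) ⊆ L₀(F). Let e(A) be the least common multiple of the numbers e(F).

The passage from these lattices to flows is due in substance to Abdi, Cornuéjols, Guenin and Tunçel [2]. We need it in the following form.

**Theorem 2.1.** *For each integral w ≥ 0, every sufficiently large multiple of e(A) serves.*

*Proof.* Put e = e(A) and v = (w, τ(w)). Then v is an integer point of K. Let F be the face having v in its relative interior. Then v is a combination, with positive rational coefficients, of all the generators g in F. Hence there are a positive integer N, positive integers μ_g, and integers λ_g such that

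$$Nv=\sum_g \mu_g\, g,\qquad ev=\sum_g \lambda_g\, g .$$

Write a multiple of e as k = e(cN + s), with 0 ≤ s < N. Then

$$kv=\sum_g (ec\mu_g+s\lambda_g)\,g ,$$

and all coefficients are nonnegative once c is large. The coefficients of the row generators, divided by k, form a flow of value τ(w). ∎

## 3. CRITICAL FACES

Let q > 1 be a power of a prime p. Call a face F *q-critical* if q divides e(F) but does not divide the exponent of any proper face of F. If q divides e(A), then K has a q-critical face, and this face is not {0}.

Part (i) of the next theorem is a version of the argument of Guenin and Tunçel [12, Sec. 3].

**Theorem 3.1.** *Let F be q-critical, where q is a power of the prime p.*

*(i) If σ is a facet constraint of F and g is a generator in F, then p divides σ(g).*

*(ii) Every facet constraint of F has the form σ_b, and F contains no unit generator.*

*Proof.* (i) Let σ cut out the facet F′, and suppose that p does not divide σ(g). For each v ∈ L(F), the vector σ(g)v − σ(v)g lies in L(F′). Hence e(F′)σ(g)v ∈ L₀(F). It follows that e(F) divides e(F′)σ(g). Thus q divides e(F′), a contradiction.

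(ii) The forms wᵢ and t take only the values 0 and 1 on generators. A facet constraint is nonzero on some generator in F, so by (i) it is none of these forms.

Every constraint takes the value 0 or 1 on a unit generator. By (i), all facet constraints would vanish on a unit generator in F, contrary to (b). ∎

The next theorem limits the power to which a prime can occur. The induction in its proof is the one familiar from the theory of compressed polytopes [19].

**Theorem 3.2.** *Let p be a prime. If a·b ≤ 2p for all rows a and b, then p² does not divide e(A).*

*Proof.* Otherwise let F be p²-critical. Since σ_b(a, 1) = a·b − 1 < 2p, Theorem 3.1 shows that the facet constraints of F take only the values 0 and p on the generators in F.

We prove the following for each face H of F, by induction on its dimension:

> If v ∈ span H, and σ(v) ∈ pZ for every facet constraint σ of F, then v ∈ L₀(H).

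This is clear for H = {0}. Otherwise let H′ be a facet of H. By (b), some facet constraint σ of F vanishes on H′ but not on H. Choose a generator g ∈ H with σ(g) = p, and put

$$v'=v-\frac{\sigma(v)}{p}\,g .$$

Then v′ ∈ span H′, and every facet constraint of F has a value in pZ at v′. Hence v′ ∈ L₀(H′) by induction, and so v ∈ L₀(H).

Taking H = F gives pL(F) ⊆ L₀(F). This contradicts the assumption that p² divides e(F). ∎

## 4. EXCLUDING AN ODD PRIME

By Theorem 3.1, a prime p can divide e(A) only if some inner product a·b > 1 is congruent to 1 modulo p. We now show that, for odd p, such inner products do no harm when they are as large as possible.

**Theorem 4.1.** *Let r be the largest row sum of A, and let p be an odd prime. Suppose that*

$$a\cdot b>1\ \text{ and }\ a\cdot b\equiv 1 \pmod p\qquad\text{imply}\qquad a\cdot b=r. \tag{4.1}$$

*Then p does not divide e(A).*

*Proof.* Suppose that F is a p-critical face. Call a a *row of F* if (a, 1) ∈ F. By Theorem 3.1, these vectors span the cone F.

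Let a be a row of F, and let σ_b be a facet constraint of F that is nonzero at (a, 1). Theorem 3.1 (i) and (4.1) give a·b = r. Since a has at most r ones, we conclude that

$$1\cdot a=r,\qquad a\le b,\qquad \sigma_b(a,1)=r-1>0. \tag{4.2}$$

By (b), every row of F admits such a facet constraint. Thus every row of F has exactly r ones. It follows that the linear form

$$\rho(w,t)=1\cdot w-rt$$

vanishes on F. Moreover ρ ≤ 0 on every row generator of K, and ρ = 1 on every unit generator.

Let S be the set of coordinates in which some row of F has a one. Call b *tight* if σ_b vanishes on F. The constraints that vanish on F are the forms w_k with k ∉ S and the forms σ_b with b tight. For i ∈ S, let

$$T_i=\{\,b : b \text{ is tight and } b_i=1\,\}.$$

No Tᵢ is empty. Otherwise (uⁱ, 0) would lie in K ∩ span F = F, contrary to Theorem 3.1 (ii). Call i ∈ S *minimal* if Tᵢ properly contains no T_j with j ∈ S.

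We first prove the following assertion.

> (4.3) If i is minimal, there are a coordinate j ∈ S and a facet constraint σ_b of F such that T_j = Tᵢ, bᵢ = 1 and b_j = 0.

Choose a row a of F with aᵢ = 1. Choose a facet F′ of F that does not contain (a, 1), and a relative interior point z of F′. For ε > 0 put

$$v=z+\varepsilon\Big[(u^i,0)-\frac{1}{r-1}\,(a,1)\Big].$$

By (c) and Theorem 3.1 (ii), the constraints that vanish at z are of three kinds.

1. The forms w_k with k ∉ S. These vanish at v.
2. The forms σ_b with b tight. For these, σ_b(v) = εbᵢ ≥ 0.
3. The forms σ_b that cut out F′. For these, (4.2) gives bᵢ = 1 and σ_b(v) = ε(1 − 1) = 0.

All other constraints are positive at z. Hence, for small ε, all the forms (2.1) are nonnegative at v. By the max-flow min-cut equality, v is a nonnegative combination of generators of K.

Now ρ(v) = ε > 0, while ρ ≤ 0 on all row generators. So some unit generator (uʲ, 0) has a positive coefficient in this combination. Every constraint that vanishes at v must then vanish at (uʲ, 0).

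The constraints of the first kind give j ∈ S. Those of the second kind give T_j ⊆ Tᵢ, and hence T_j = Tᵢ by minimality. Any constraint σ_b of the third kind has bᵢ = 1 and b_j = 0. This proves (4.3).

Next we show that there are minimal coordinates i and i′ with Tᵢ ≠ T_{i′}. If not, one nonempty set Tᵢ is contained in T_k for every k ∈ S. A row b ∈ Tᵢ then has a one in every coordinate of S. Thus a·b = r > 1 for each row a of F, although b is tight. This is impossible.

Apply (4.3) to i, obtaining j and a facet constraint σ. Apply it to i′, obtaining j′. The four coordinates i, j, i′, j′ are distinct. Put

$$d=(u^i-u^j,\,0),\qquad d'=(u^{i'}-u^{j'},\,0).$$

Because Tᵢ = T_j and T_{i′} = T_{j′}, every constraint that vanishes on F vanishes at d and d′. Thus d, d′ ∈ L(F). Also σ(d) = 1. Let H be the facet of F cut out by σ, and put

$$D=d'-\sigma(d')\,d .$$

Then D is a nonzero vector of L(H).

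Let σ′ be any facet constraint of F. The vector e(H)D is an integer combination of generators in F. By Theorem 3.1 (i), p divides e(H)σ′(D). Since F is p-critical, p does not divide e(H). Hence p divides σ′(D).

On the other hand, each of σ(d′), σ′(d), σ′(d′) is 0, 1 or −1. Therefore

$$|\sigma'(D)|\le 2<p,$$

and so σ′(D) = 0. All facet constraints of F thus vanish at D. By (b) we get D = 0, a contradiction. ∎

## 5. THE MAX-FLOW MIN-CUT EQUALITY FOR SHORT ROWS

**Theorem 5.1.** *Let A and B be a blocking pair of (0,1)-matrices, and suppose that no row of A has more than four ones. Then e(A) is 1 or 2.*

*Consequently, for each integral w ≥ 0 and every sufficiently large even k, program (1.1) has a solution y of value τ(w) with ky integral. In particular there is a dyadic maximum flow, and the greatest common divisor of the integers that serve is 1 or 2.*

*Proof.* We have a·b ≤ r ≤ 4 for all rows. If p is an odd prime, a·b > 1 and a·b ≡ 1 (mod p), then p = 3 and a·b = 4 = r. By Theorem 4.1, no odd prime divides e(A). By Theorem 3.2 with p = 2, the number 4 does not divide e(A). The remaining assertions follow from Theorem 2.1. ∎

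The same arguments give some information about longer rows, and about the equality in the reverse order.

**Theorem 5.2.** *Let A and B be a blocking pair of (0,1)-matrices, let r be the largest row sum of A, and let w ≥ 0 be integral.*

*(i) There is a maximum flow whose denominators have no odd prime factor p ≥ r − 1. For r ≤ 6, only the primes 2 and 3 are needed.*

*(ii) If every a·b is odd and r ≤ 7, there is a dyadic maximum flow.*

*(iii) If a·b ≤ 4 throughout, then every sufficiently large multiple of 6 serves, for the pair taken in either order. If a·b ≤ 3 throughout, the same holds with 2 in place of 6.*

*Proof.* Let p be an odd prime, and suppose that a·b > 1 and a·b ≡ 1 (mod p).

In (i), if p ≥ r − 1, then a·b ≥ p + 1 ≥ r. In (ii), a·b ≥ 2p + 1 ≥ 7 ≥ r. In both cases (4.1) holds, so p does not divide e(A). Now apply Theorem 2.1 with k a large power of 2e(A).

In (iii), condition (4.1) holds vacuously for p ≥ 5, and also for p = 3 when a·b ≤ 3 throughout. By Theorem 3.2, neither 4 nor 9 divides e(A). Thus e(A) divides 6, or 2 respectively. The hypothesis is symmetric in A and B, so the same is true of e(B). ∎

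## 6. EXAMPLES

We give three small examples that bear on Theorem 5.1. We then turn to a blocking matrix that is far from being a (0,1)-matrix.

Let A be the incidence matrix of the four triangles of the complete graph on four nodes, with the edges as columns. Its blocking matrix is a (0,1)-matrix [18]. For w = 1 we have τ(w) = 2. A flow of value 2 must fill all six edges, and so it gives weight 1/2 to each triangle. Thus no odd k serves, and the factor 2 in Theorem 5.1 is necessary.

It is not enough that the minimum in (1.2) be attained by a (0,1)-vector. The following matrix is taken from [4]:

$$\begin{pmatrix}0&1&1&1&1&0&0&0\\1&0&1&1&0&1&0&0\\1&1&0&1&0&0&1&0\\1&1&1&0&0&0&0&1\\0&0&0&0&1&1&1&1\end{pmatrix}$$

Each row has four ones. For w = 1, columns 1 and 5 form a minimum cut, while the only maximum flow is (1/3, 1/3, 1/3, 1/3, 2/3). Here the blocking matrix has fractional rows.

Nor is it enough that the face in question be described by (0,1) constraints. Take as coordinates the nine cells of a 3 by 3 array and two further elements R and C. Form six vectors: each row of the array together with R, and each column together with C. Each vector has four ones, and any two have inner product 1. Hence they are linearly independent.

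Their convex hull is the simplex defined by

$$x_R+x_C=1,\qquad P\cdot x=1\ \text{ for the six permutation matrices } P,\qquad a\cdot x\ge 1\ \text{ for the six vectors } a.$$

Indeed, the equations have rank 6 and so define the affine hull, and the forms (a·x − 1)/3 are the barycentric coordinates.

Let w be 2 on C and 1 elsewhere. The only maximum flow gives weight 1/3 to the first three vectors and 2/3 to the others. This configuration arises by deleting a line, together with its points, from the affine plane of order 3, which was examined in a related connection by Kashiwabara and Sakuma [13]. By Theorem 5.1, these six vectors are not the rows of a face for any (0,1) blocking pair in which the rows of A have at most four ones.

Finally, let A be the incidence matrix of the perfect matchings of a graph G, and let

$$\mathcal B(G)=\{x\ge 0: x(M)\ge 1 \text{ for every perfect matching } M\}.$$

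For complete bipartite graphs, Fulkerson [9, Sec. 6] found that the nonzero entries of each row of the blocking matrix are equal. He asked what rows occur for complete graphs. Cunningham and Green-Krótki [6] showed that, for a suitable graph, a row can contain entries proportional to 1, 2, …, k. In fact any rational proportions can occur.

The construction below encodes linear equations by additions, as is usual in universality theorems (compare [7]). Its edge weights are built from node and odd-set variables in the manner of Edmonds [8].

**Theorem 6.1.** *Let 𝒞 ≠ {0} be a rational polyhedral cone in the nonnegative orthant of Rᵏ. There are a graph G, k edges of G, and a bounded face 𝓕 of 𝓑(G), such that projection on these edges maps the cone spanned by 𝓕 one-to-one onto 𝒞.*

*Proof.* We first describe 𝒞 by additions. After slack variables are introduced, 𝒞 is given by equalities between sums of nonnegative variables, with repetitions allowed. Introduce a variable ξ₀, forced to be zero by ξ₀ + ξ₀ = ξ₀, and a new variable for each partial sum. Express an equality ξ = ξ′ as ξ + ξ₀ = ξ′. Adjoin ξ + ξ₀ = ξ for each original variable.

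We obtain a system

$$\xi_{\alpha(s)}+\xi_{\beta(s)}=\xi_{\gamma(s)},\qquad s=1,\dots,m, \tag{6.1}$$

with m ≥ 2, in which every variable occurs. Its nonnegative solutions project one-to-one onto 𝒞. Let X be the set of nonnegative solutions with Σ_s ξ_{γ(s)} = 1. Then X is bounded and meets each ray of nonnegative solutions exactly once.

Construct G as follows.

- For each variable ξ_ν, take adjacent nodes l_ν and h_ν.
- For each equation s, take a node q_s and a pentagon s₁s₂s₃s₄s₅. Give s₁, s₂, s₃, s₅ the labels α(s), β(s), γ(s), γ(s), and leave s₄ unlabeled.
- Join l_ν to every pentagon node labeled ν.
- Join every q_s to all the nodes h_ν and to all pentagon nodes.

Call a perfect matching *full* if it contains two edges of each pentagon. Let Z consist of the edges at the nodes l_ν, the edges s₁s₂, s₃s₄, s₄s₅, and the edges from the nodes s₄ to the q-nodes. Let 𝓕 be the face of 𝓑(G) on which x(M) = 1 for every full M and x vanishes on Z.

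Given ξ ∈ X, define node weights π. Put π = ξ_ν at h_ν and at each pentagon node labeled ν. Put π(l_ν) = −ξ_ν, and π = 0 at all other nodes. Give an edge uv the weight π(u) + π(v), less ξ_{γ(s)} if it is an edge of pentagon s. Call the resulting vector x(ξ).

This vector vanishes on Z. It equals ξ_{β(s)} on s₂s₃ and ξ_{α(s)} on s₅s₁. On an edge joining u to a q-node it equals π(u). Hence it is nonnegative.

The node weights sum to 3Σ_s ξ_{γ(s)} = 3, and a matching has at most two edges in each pentagon. So every perfect matching has weight at least 3 − 2 = 1, with equality for full ones. Thus x(ξ) ∈ 𝓕.

Conversely, let x ∈ 𝓕. Choose any *exit* node in each pentagon, and match the other four nodes along the pentagon. Match the exits to the q-nodes in any way, and use all the edges l_νh_ν. The result is a full matching. We compare its weight with those of three modifications.

First, interchange the partners of an exit u and of an exit s′₄ in another pentagon. This shows that x(uq) is the same for all q-nodes q.

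Second, if the exit u has label ν, replace the edges uq and l_νh_ν by ul_ν and h_νq. This shows that x(h_νq) = x(uq). Denote this common value by ξ_ν.

Third, let the exit of pentagon s be s₁, s₂, s₃, s₄ in turn. This gives

$$\xi_{\alpha(s)}+x(s_2s_3)\;=\;\xi_{\beta(s)}+x(s_5s_1)\;=\;\xi_{\gamma(s)}\;=\;x(s_2s_3)+x(s_5s_1).$$

Hence x(s₅s₁) = ξ_{α(s)} and x(s₂s₃) = ξ_{β(s)}, and (6.1) holds. The equation x(M) = 1 now reads Σ_s ξ_{γ(s)} = 1. Thus ξ ∈ X and x = x(ξ).

The edges h_νq₁ belonging to the k original variables have the required property. ∎

If 𝒞 is a ray, then 𝓕 is a single point, and so it is a row of the blocking matrix. Thus every nonzero nonnegative integer vector is proportional to part of such a row.

For k ≥ 2, the construction applied directly to the equations ξ_ν + ξ_ν = ξ_{ν+1}, ν = 1, …, k, gives a graph on 8k + 2 nodes and a row containing entries proportional to 1, 2, 4, …, 2ᵏ.

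These statements about rows hold also for complete graphs. The polyhedron 𝓑(G) is a projection of the corresponding polyhedron for the complete graph on the same nodes [9, Sec. 4]. Each of its extreme points is therefore the restriction of an extreme point of the latter.
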